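\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\X}{\bm{X}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\dphi}{\bm{\delta}_{\phi}}

\title{An elementary proof of the improvement on the unbiased estimator
of the MSE for shrinkage estimators of multivariate normal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara (2007) showed that the uniformly minimum variance unbiased
estimator (UMVUE) of the mean squared error (MSE) of a shrinkage
estimator is improved, under quadratic loss, by truncating it from below
and from above. We prove this theorem by integrating one derivative and
pairing $\bm{x}$ with $-\bm{x}$. The proof uses no conditional risk and
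no property of the noncentral chi-square distribution. It also shows
that the gain in risk is at least the mean square of the correction. A
similar argument shortens the proofs of the companion results on the
risk reduction and the MSE matrix.
\end{abstract}

\section{Introduction}
\label{sec:1}
The estimator of James and Stein \cite{JS} and its relatives have a
smaller MSE than the usual estimator of a multivariate normal mean. The
size of the gain depends on unknown parameters, so their precision has
to be estimated from the data. Carter et al.\ \cite{Carter} and Wan et
al.\ \cite{Wan} obtained unbiased estimators of the MSE and the MSE
matrix for this purpose. For the related problem of estimating the loss,
see Fourdrinier and Wells \cite{FW}.

These unbiased estimators can be negative. Kubokawa and Srivastava
\cite{KS} gave truncated estimators with smaller risk in the James--Stein
case, and Hara \cite{Hara} treated a general class of shrinkage
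estimators. The main theorem there \cite[Theorem 1]{Hara} says that the
UMVUE is improved by truncating it below at zero and above at a multiple
of the total sum of squares.

Hara's proof adapts the method which Stein \cite{Stein64} introduced for
a normal variance; see Maatta and Casella \cite{MC} for its history. It
conditions on an $F$-type statistic, finds the minimizer of the
conditional risk, and expresses it through a ratio of integrals of
noncentral chi-square densities. The ratio is bounded by the monotone
likelihood ratio property of these densities, and convexity is applied
on three regions. Another standard route to such bounds writes the
noncentral chi-square distribution as a Poisson mixture and uses the
independence of the sum and the ratio of two chi-square variables.
Maruyama \cite{Maruyama} is a recent example of that technique.

In this article we give a proof which needs neither piece of
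distribution theory. We expand the square and evaluate the cross term by
an exact identity, whose sign is evident from symmetry. The estimator is
Hara's, and the upper truncation point goes back to Stein
\cite{Stein64}. Our two tools are also classical. The identity is a
radial case of the integration by parts of Stein \cite{Stein81}, and the
symmetry argument is the one familiar from the positive-part estimator
of Baranchik \cite{Baranchik}. Our observation is that these two, each
proved below in a few lines, are enough.

Section \ref{sec:2} fixes the notation and recalls Hara's theorem.
Section \ref{sec:3.1} contains the whole of its proof. The remaining
parts are supplements: Section \ref{sec:3.2} deals with positive
estimators, and Section \ref{sec:4} with the MSE matrix. Section
\ref{sec:5} gives some final comments.

\section{Preliminary facts on the MSE of shrinkage estimators}
\label{sec:2}
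We observe independent variables
$$
\X\sim \mathrm{N}_p(\bth,\sigma^2\bm{I}_p),\qquad S\sim\sigma^2\chi^2_n,
$$
where $p\ge3$ and $(\bth,\sigma^2)$ is unknown. Put
$$
W=\|\X\|^2/S,\qquad T=S+\|\X\|^2=S(1+W),\qquad m=n+p+2 .
$$
All functions of $W$ below are real valued and measurable on
$(0,\infty)$. We say that one estimator improves on another if its risk
is nowhere larger.

Let $\dphi=(1-\phi(W)/W)\X$ improve on $\X$ under squared error loss.
Its MSE $R=\E\|\dphi-\bth\|^2$ then satisfies
\begin{equation}
 \label{eq:range}
 0\le R\le p\sigma^2 .
\end{equation}
Under the regularity conditions of \cite{Hara,Wan}, the UMVUE of $R$ has
the form
\begin{equation}
 \label{eq:umvue}
 \hat R_0=\frac{pS}{n}\,(1-a(W)),
\end{equation}
where the function $a$ is determined by $\phi$. For example,
$a(W)=n(p-2)^2/\{p(n+2)^2W\}$ for the James--Stein estimator. Hara's
theorem states that
\begin{equation}
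 \label{eq:hara}
 \hat R_H=\min\left[\max(\hat R_0,0),\ \frac{pS(1+W)}{n+p+2}\right]
\end{equation}
improves on $\hat R_0$ under the loss $(\hat R-R)^2$. We shall use
nothing about $\dphi$ and $\hat R_0$ except (\ref{eq:range}) and the
form (\ref{eq:umvue}).

\section{Improvement on the UMVUE of the MSE}
\label{sec:3}
\subsection{The nonnegative estimator}
\label{sec:3.1}
It costs nothing to let the quantity to be estimated be random, and this
will be useful for matrices.

\begin{theorem}
 \label{th:main}
 Let $A=S\,r(W)$ for some function $r$. Let $\kappa\ge0$ be a constant
 and $\tau$ a random variable with $0\le\tau\le\kappa\sigma^2$. Then
 $B=\min[\max(A,0),\,\kappa T/m]$ satisfies
 \begin{equation}
  \label{eq:main}
  \E[(A-\tau)^2]\ \ge\ \E[(B-\tau)^2]+\E[(A-B)^2].
 \end{equation}
 In particular, $\hat R_H$ improves on $\hat R_0$. Its risk is strictly
 smaller at every $(\bth,\sigma^2)$ unless $\hat R_H=\hat R_0$ almost
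 surely.
\end{theorem}

The distribution of the data enters only through the following lemma.

\begin{lemma}
 \label{lem:key}
 If $D=S\,h(W)\ge0$ and $\E[D^2]<\infty$, then
 \begin{equation}
  \label{eq:key}
  \E[D\,(T-m\sigma^2)]=\E[D\,\bth'\X]\ge0 .
 \end{equation}
\end{lemma}

\begin{proof}
 The expectations exist by the Cauchy--Schwarz inequality. Write $S=t^2$
 and $\X=t\bm{y}$ with $t>0$. Then $D=t^2h(\|\bm{y}\|^2)$, and the
 density of $(t,\bm{y})$ is proportional to $t^{m-3}f$, where
 $f=\exp\{-(\|t\bm{y}-\bth\|^2+t^2)/(2\sigma^2)\}$. We have
 $$
 \sigma^2\frac{\partial}{\partial t}\,(t^{m}f)
 =(m\sigma^2-T+\bth'\X)\,t^{m-1}f .
 $$
 The left side integrates to zero over $0<t<\infty$. Multiplying by
 $h(\|\bm{y}\|^2)$ and integrating over $\bm{y}$ gives the equality.

 For the inequality, pair each value $\bm{x}$ of $\X$ with $-\bm{x}$.
 This leaves $D$ unchanged and reverses the sign of $\bth'\bm{x}$. The
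 point at which $\bth'\bm{x}$ is positive is the nearer to $\bth$, and
 so has the larger density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
 We may assume $\E[A^2]<\infty$, since otherwise the left side of
 (\ref{eq:main}) is infinite. Then $D=\max(A-\kappa T/m,\,0)$ satisfies
 the conditions of Lemma \ref{lem:key}. The product $(A-B)(B-\tau)$
 equals $-A\tau\ge0$ if $A<0$, and equals $D(\kappa T/m-\tau)$
 otherwise. Hence
 $$
 (A-\tau)^2-(B-\tau)^2-(A-B)^2=2(A-B)(B-\tau)
 \ \ge\ \frac{2\kappa}{m}\,D\,(T-m\sigma^2),
 $$
 and (\ref{eq:main}) follows from (\ref{eq:key}).

 For the last two assertions take $A=\hat R_0$, $\tau=R$ and $\kappa=p$.
 Strictness follows because $B$ has finite risk and the null sets do not
 depend on $(\bth,\sigma^2)$.
\end{proof}

The choice $A=\max(\hat R_0,0)$ leads to the same $B$, and gives
Corollary 1 of \cite{Hara}.

\begin{corollary}
 $\hat R_H$ improves on $\max(\hat R_0,0)$, strictly unless the two
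 agree almost surely.
\end{corollary}

\begin{remark}
 Hara also writes (\ref{eq:hara}) as $pS(1-a(W)\psi_0(W))/n$, with a
 formula for $\psi_0$ which agrees with (\ref{eq:hara}) where $a(W)>0$.
 The proof in \cite{Hara} leaves $\hat R_0$ unchanged elsewhere. Theorem
 \ref{th:main} needs no condition on the sign of $a$, and the partial
 truncation is covered as well: use the pointwise inequality above only
 on $\{a(W)>0\}$, and multiply $D$ by the indicator of this set.
\end{remark}

\subsection{The risk reduction and positive estimators}
\label{sec:3.2}
Positive estimators of $R$ are obtained in \cite{Hara,KS} by first
estimating the risk reduction $R^*=p\sigma^2-R$, whose UMVUE is
$\hat R_0^*=pS\,a(W)/n$. The class of improvements in
\cite[Theorem 3]{Hara} is derived by the integral expression of the risk
difference of Kubokawa \cite{Kubokawa}, followed by a change of variables
in a triple integral. Expanding the square avoids both steps.

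\begin{theorem}
 \label{th:red}
 Let $A=S\,r(W)$, $D=S\,h(W)\ge0$ and $B=A-D$. Let $\kappa\ge0$, and let
 $\tau$ be a bounded random variable with $\tau\le\kappa\sigma^2$. Then
 (\ref{eq:main}) holds under either of the following conditions:
 \begin{enumerate}
  \item[(i)] $B\ge\kappa T/m$ whenever $D>0$;
  \item[(ii)] $h$ is nonincreasing, and $B\ge\kappa S/(n+2)$ whenever
	$D>0$.
 \end{enumerate}
\end{theorem}

The short proof is in Appendix \ref{app:A}. Let $\alpha\in[0,p]$ be the
supremum of $R^*/\sigma^2$ over the parameters. In \cite{Hara} it is
assumed to be attained at $\bth=\bm{0}$.

\begin{corollary}
 \label{cor:red}
 Suppose that $a$ is positive and nonincreasing. The following
 estimators improve on $\hat R_0^*$ under the loss $(\hat R^*-R^*)^2$:
 \begin{enumerate}
  \item[(i)] $\min[\hat R_0^*,\ \alpha S(1+w_0)/m]$, where $w_0$ solves
	$p\,a(w_0)/n=\alpha(1+w_0)/m$;
  \item[(ii)] $\psi(W)\hat R_0^*$, where $\psi$ is nondecreasing and
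	$$
	\min\left(1,\ \frac{n}{n+2}\cdot\frac{\alpha}{p\,a(W)}\right)
	\le\psi(W)\le1 .
	$$
 \end{enumerate}
\end{corollary}

\begin{proof}
 Apply the corresponding part of Theorem \ref{th:red} with
 $A=\hat R_0^*$, $\tau=R^*$ and $\kappa=\alpha$. In (i), $D>0$ forces
 $a(W)>a(w_0)$, so $W<w_0$ and $B\ge\alpha T/m$. In (ii),
 $h=(p/n)\,a\,(1-\psi)$ is a product of nonnegative nonincreasing
 functions, and $\psi(W)<1$ forces $B\ge\alpha S/(n+2)$.
\end{proof}

Part (i) is Theorem 2 of \cite{Hara} for nonincreasing $a$. Here we read
the ``max'' in the definition of $\psi_1$ there as ``min'', in agreement
with the estimator displayed after Theorem 3 of that paper. Part (ii)
contains that Theorem 3, whose lower bound on $\psi$ lacks the factor
$n/(n+2)$. For the smallest $\psi$ in (ii), the resulting estimator
$pS/n-\psi(W)\hat R_0^*$ of the MSE is at least
$S\{p/n-\alpha/(n+2)\}>0$. As in \cite{Hara}, the improvement in
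Corollary \ref{cor:red} concerns the estimation of $R^*$, not of $R$.

\section{Improvement on the UMVUE of the MSE matrix}
\label{sec:4}
Let $\bm{M}=\E[(\dphi-\bth)(\dphi-\bth)']$ and
$\bm{M}^*=\sigma^2\bm{I}_p-\bm{M}$. Put $\bm{P}=\X\X'/\|\X\|^2$ and
$\bm{Q}=\bm{I}_p-\bm{P}$. The UMVUE of $\bm{M}$ is (\cite{Wan}; see also
\cite[Section 2]{Hara})
\begin{gather*}
 \hat{\bm{M}}_0=A_0\bm{P}+A_1\bm{Q},\\
 A_0=S\{1/n-g_1(W)+g_3(W)\},\qquad A_1=S\{1/n-g_1(W)\},
\end{gather*}
where, with $k_1(w)=\phi(w)/w$ and $k_2(w)=-2wk_1'(w)$,
$$
g_i(w)=w^{n/2}\int_w^\infty t^{-n/2-1}k_i(t)\,dt\quad(i=1,2),\qquad
g_3(w)=g_2(w)+\frac{\phi^2(w)}{w}.
$$

For estimating a symmetric matrix $\bm{K}$ we use the loss
$\tr(\hat{\bm{K}}-\bm{K})^2$. Put $\tau_0=\tr(\bm{P}\bm{K})$ and
$\tau_1=\tr(\bm{Q}\bm{K})/(p-1)$. For any scalars $b_0,b_1$,
\begin{equation}
 \label{eq:split}
 \tr(b_0\bm{P}+b_1\bm{Q}-\bm{K})^2
 =(b_0-\tau_0)^2+(p-1)(b_1-\tau_1)^2+c,
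\end{equation}
where $c=\tr\bm{K}^2-\tau_0^2-(p-1)\tau_1^2$ is bounded and does not
involve $b_0,b_1$. So the matrix problem consists of two scalar problems
with bounded random targets, and Section \ref{sec:3} applies once we
have upper bounds for these targets.

Hara expresses the bounds through the following constants. For
independent $u\sim\chi^2_{p+2j}$ and $v\sim\chi^2_n$, let
$G_i(j)=\E[v\,g_i(u/v)]$ and
$$
\beta_2(j)=G_1(j)-\frac{G_3(j)}{p+2j},\qquad
\beta_1(j)=pG_1(j)-G_3(j)-\beta_2(j).
$$
Put $\beta_1=\inf_{j\ge0}\beta_1(j)$ and
$\beta_2=\sup_{j\ge0}\beta_2(j)$. These are $\beta^{(1)}_{p,n}$ and
$\beta^{(2)}_{p,n}$ of \cite{Hara}. The expressions in terms of $\phi$
given there follow from $ng_i-2wg_i'=2k_i$ $(i=1,2)$ and the chi-square
identity $\E[v\,g(u/v)]=\E[n\,g(u/v)-2(u/v)g'(u/v)]$ of Efron and Morris
\cite{EM}.

\begin{lemma}
 \label{lem:matrix}
 If $g_1$ is nonincreasing, then $\bm{M}^*\le\beta_2\sigma^2\bm{I}_p$
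 and $\tr(\bm{Q}\bm{M}^*)\ge\beta_1\sigma^2$.
\end{lemma}

These bounds are stated in \cite{Hara}, which refers to \cite{KS} for
the method. We supply a proof in Appendix \ref{app:B}.

\begin{theorem}
 \label{th:matrix}
 Suppose that $g_1$ is positive and nonincreasing.
 \begin{enumerate}
  \item[(i)] If $\beta_1\ge0$ and $\kappa\ge1$, then
	$$
	\max(A_0,0)\,\bm{P}+\min[\max(A_1,0),\,\kappa T/m]\,\bm{Q}
	$$
	improves on $\hat{\bm{M}}_0$ as an estimator of $\bm{M}$.
  \item[(ii)] Suppose that $\beta_2<\infty$, and let $\xi$ and $\eta$ be
	nondecreasing functions with
	\begin{gather*}
	 \min\left(1,\ \frac{\beta_2}{(n+2)g_1}\right)\le\xi\le1,\\
	 \min\left(1,\ \frac{g_3+\beta_2/(n+2)}{g_1}\right)\le\eta\le1 .
	\end{gather*}
	Then $S\{g_1(W)\eta(W)-g_3(W)\}\bm{P}+Sg_1(W)\xi(W)\bm{Q}$
	improves on $(S/n)\bm{I}_p-\hat{\bm{M}}_0$ as an estimator of
	$\bm{M}^*$.
 \end{enumerate}
\end{theorem}

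\begin{proof}
 (i) Use (\ref{eq:split}) with $\bm{K}=\bm{M}\ge\bm{0}$. Since
 $\tau_0\ge0$, taking the positive part of $A_0$ does not increase the
 first term. Lemma \ref{lem:matrix} gives $0\le\tau_1\le\sigma^2$, so
 Theorem \ref{th:main} applies to the second.

 (ii) Use (\ref{eq:split}) with $\bm{K}=\bm{M}^*$. By Lemma
 \ref{lem:matrix}, $\tau_0,\tau_1\le\beta_2\sigma^2$, and $\beta_2\ge0$
 because $\tr\bm{M}^*\ge0$. Theorem \ref{th:red}(ii) with
 $\kappa=\beta_2$ applies to the two terms, with $h=g_1(1-\eta)$ and
 $h=g_1(1-\xi)$ respectively.
\end{proof}

Part (i) with $\kappa=m/(m-1)$ is Theorem 5 of \cite{Hara}. Part (ii) is
Theorem 7 of \cite{Hara}, without its assumption that $g_3/g_1$ is
nondecreasing.

\section{Concluding remarks}
\label{sec:5}
We have reduced Hara's theorem to the identity (\ref{eq:key}). The
inequality in (\ref{eq:key}) is the integrated form of the conditional
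moment bound used in \cite{Hara}. The equality explains that bound: the
excess is exactly $\E[D\,\bth'\X]$, which vanishes at $\bth=\bm{0}$. It
also explains the constant $n+p+2$, which is the dimension $n+p$ plus
the degree of homogeneity of $D$.

With $A=S/(n+2)$, $\tau=\sigma^2$ and $\kappa=1$, Theorem \ref{th:main}
is Stein's theorem \cite{Stein64} on the normal variance. The proof uses
only that $A/S$ is an even function of $\X/\sqrt{S}$. It therefore
applies unchanged to estimators of this more general form, which need
not depend on $\X$ through $\|\X\|^2$ alone.

\section*{Appendix}
\appendix
\section{Proof of Theorem \ref{th:red}}
\label{app:A}
We may again assume $\E[A^2]<\infty$. Since $B\ge0$ whenever $D>0$, we
have $D\le|A|$, and so $\E[D^2]<\infty$. In view of
$$
(A-\tau)^2-(B-\tau)^2-D^2=2D(B-\tau),
$$
it is enough to show that $\E[D(B-\tau)]\ge0$.

Under (i), $D(B-\tau)\ge(\kappa/m)D(T-m\sigma^2)$, and Lemma
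\ref{lem:key} applies.

Under (ii), $D(B-\tau)\ge\kappa D(S-s_0)/(n+2)$, where
$s_0=(n+2)\sigma^2$. As $h$ is nonincreasing,
$$
D(S-s_0)=h(\|\X\|^2/S)\,S(S-s_0)\ \ge\ h(\|\X\|^2/s_0)\,S(S-s_0),
$$
whichever sign $S-s_0$ has. For fixed $\X\neq\bm{0}$ the right side has
mean zero, because $\E[S^2]=s_0\E[S]$. This is the usual proof of
Chebyshev's covariance inequality, a version of which is also the last
step of the argument in \cite{Hara}.
\hfill\qed

\section{Proof of Lemma \ref{lem:matrix}}
\label{app:B}
Integration by parts gives $g_2=2k_1-ng_1=-2wg_1'\ge0$, so $g_3\ge0$. By
scaling and rotation we may take $\sigma^2=1$ and
$\bth=(\sqrt\lambda,0,\ldots,0)'$. The unbiasedness of $\hat{\bm{M}}_0$
gives
$$
\bm{M}^*=\E[Sg_1(W)]\,\bm{I}_p-\E[Sg_3(W)\bm{P}].
$$
Changing the sign of any one of $X_2,\ldots,X_p$ shows that this matrix
is diagonal.

The constants $\beta_i$ refer to the Poisson mixture, which we use here
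only. Let $J$ be Poisson with mean $\lambda/2$, and let $X_1^2$ be
$\chi^2_{1+2J}$ given $J$. Given $J$, the ratio $X_i^2/\|\X\|^2$ is a
beta variable independent of $(\|\X\|^2,S)$. Its mean is $(1+2J)/(p+2J)$
for $i=1$, and $1/(p+2J)$ for $i\ge2$. Thus the last $p-1$ diagonal
entries of $\bm{M}^*$ equal $\mu=\E[\beta_2(J)]$, and the first is at
most $\mu$ because $G_3\ge0$. Hence
$\bm{M}^*\le\mu\bm{I}_p\le\beta_2\bm{I}_p$, and
$$
\tr(\bm{Q}\bm{M}^*)\ \ge\ \tr\bm{M}^*-\mu
=\E[pG_1(J)-G_3(J)-\beta_2(J)]\ \ge\ \beta_1 .
$$
\hfill\qed

\end{document}
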